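\documentclass{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\Jid}{\mathcal J^{\mathrm{id}}}
\newcommand{\Jex}{\mathcal J^{\mathrm{ex}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\cA}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Path-Length Proof of the One-Round Certificate\\
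for Heterogeneous-Horizon Local SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the one-round certificate that Pasechnyuk-Vilensky and
Tak\'a\v{c} use to choose the server weights of HEW-Local SGD. After completing
one square, the error of a node is controlled by a single number, a bound on the
length of its local path. No mean--variance analysis of the endpoints is needed.
The proof covers unequal horizons, arbitrary predictable participation, and all
positive amplitudes, and it gives a smaller bound than the one originally
stated. The exact control law and the convex rate under full participation
follow from the same estimate.
\end{abstract}

\section{Introduction}

Local steps save communication at the price of drift between nodes
\citep{gorbunov2021,karimireddy2020,mcmahan2017}. Control variates compensate
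for unequal data \citep{karimireddy2020}, and normalized averaging for unequal
amounts of local work \citep{wang2020}. Recent analyses have sharpened the rates
of corrected local methods with a common horizon and uniform averaging
\citep{luo2025,mangold2025,tovmasyan2026}.

In HEW-Local SGD, due to Pasechnyuk-Vilensky and Tak\'a\v{c} \citep{hew2026},
each node has its own horizon, amplitude, and server weight. The server picks
amplitudes and weights by minimizing an explicit bound on the next expected gap.
That bound, the \emph{certificate}, is their main theorem
\citep[Theorem~3.1]{hew2026}. The only proof we know is the original one. It
bounds the radius of each local path, splits each endpoint into a conditional
mean and a centered residual, estimates the two separately, and recombines them.

We use instead the following identity, valid for vectors $G,p$ and every real
$\theta$:
\begin{equation}
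2\theta\norm{p}^2-2\ip{G}{p}
=-\norm{G}^2+\norm{p-G}^2+\norm{\theta p}^2-(1-\theta)^2\norm{p}^2 .
\label{eq:square}
\end{equation}
Take $G$ to be the full gradient, $p$ the average direction of a node, and
$\theta$ its amplitude. The first term on the right is the descent, and the last
is never positive. The two middle terms measure how much the direction has
changed and how far the node has moved. Up to the initial control-variate error,
the length of the local path bounds both.

Several ingredients are known. Separating the noise at the cost of a factor two
and polarizing the inner product are standard steps
\citep{karimireddy2020,wang2020}. The closest form we know is the descent lemma
of Fradin, Richt\'arik, and Tyurin \citep[Lemma~C.1]{fradin2025}. The usual
treatment of the leftover term $(2\theta-1)\norm{p}^2$ is to restrict the
stepsize. The use of a discrete Gronwall argument in a root-mean-square norm,
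and the map $T_a$ below, come from \citep{hew2026}. What we add is to complete
the square in $\theta$ and to run the recursion on the path length, so that one
estimate pays for both errors.

\paragraph{Contribution.}
(1) A proof of the certificate, for all positive amplitudes, from
\eqref{eq:square} and one scalar recursion. (2) A smaller certificate whose
quadratic part contains only gradient noise. (3) One argument for conditional
and total expectations, which also gives the convex rate for unequal horizons.

\paragraph{Limitations.}
We keep the invariant-ball assumption of \citep{hew2026}. The multi-round
statements need small amplitudes, as do their original proofs. We do not revisit
the post-local methods or the PL and higher-order results of that paper.

\section{Model}

The method is Algorithm~\ref{alg:hew}. In round $t$, each node $i$ of a nonempty
active set $\cS_t\subseteq[n]$ takes $H_i$ steps from the server point $x_t$,
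corrected by control variates $c_{i,t}$ and $c_t$. The following assumptions,
taken from \citep{hew2026}, are in force throughout.

\begin{assumption}[Smooth convex finite sums on an invariant ball]
We have $F=\frac1n\sum_{i=1}^nF_i$, where each $F_i$ is a finite average of
convex $L$-smooth functions on $\RR^d$. Almost surely, all server iterates $x_t$
and local iterates $y_{i,t}^{(\ell)}$ lie within distance $R>0$ of a fixed
minimizer $x_\star$ of $F$.
\end{assumption}

\begin{assumption}[Minibatch oracle]
Let $\cF_t$ be the history before round $t$, and let $\cG_{i,t,\ell}$ add to it
the first $\ell$ minibatches of node $i$ in that round. Given $\cF_t$, different
nodes sample independently. The stochastic gradient $g_{i,t,\ell}$ uses a
minibatch of size $b_i$ and satisfies
\[
\EE[g_{i,t,\ell}\mid\cG_{i,t,\ell}]=\nabla F_i(y_{i,t}^{(\ell)}),\qquad
\EE\bigl[\norm{g_{i,t,\ell}-\nabla F_i(y_{i,t}^{(\ell)})}^2
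\bigm|\cG_{i,t,\ell}\bigr]\le\frac{v_i^2}{b_i}.
\]
\end{assumption}

\begin{assumption}[Predictable controls and variance proxies]
Fix any $0<\underline\theta\le\bar\theta$. A pair $(w,\theta)$ is
\emph{feasible} if $w$ is a probability vector on $\cS_t$ and
$\theta\in[\underline\theta,\bar\theta]^{\cS_t}$. The set $\cS_t$ and the
feasible pair used in round $t$ are predictable, that is, $\cF_t$-measurable.
Variance proxies satisfy $\widehat v_{i,t}^2\ge v_i^2$.
\end{assumption}

Set $f_t:=F(x_t)-F(x_\star)$, $\bar f:=LR^2/2$, and
\[
e_{i,t}:=c_{i,t}-\nabla F_i(x_t),\qquad
\sigma_i^2:=\frac{v_i^2}{H_ib_i},\qquad
T_a(u):=\frac{u}{1+au}\quad(a,u\ge0).
\]
For a sigma-field $\cA\subseteq\cF_t$, an \emph{$\cA$-upper state} at round $t$
is a finite $\cA$-measurable pair $(U,Q)$ with
\[
\EE[f_t\mid\cA]\le U,\qquad
\max_{1\le i\le n}\EE[\norm{e_{i,t}}^2\mid\cA]\le Q .
\]
Put $U^\sharp:=\min\{U,\bar f\}$. For $\cA=\cF_t$ these are the almost-sure
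upper states of \citep{hew2026}. For trivial $\cA$ we call them
\emph{deterministic}. The proofs are given in the appendix.

\section{Local Certificate}

For an upper state $(U,Q)$ and a feasible pair $(w,\theta)$, the coefficients of
\citep{hew2026} are
\begin{align*}
\rho_i&:=32e^{2\theta_i}\theta_i^3U
+\frac{16\theta_i+64e^{2\theta_i}\theta_i^3}{L}Q
+8e^{2\theta_i}\frac{\theta_i^3\sigma_i^2}{L},\\
\kappa_i&:=16e^{2\theta_i}\frac{\theta_i^4}{L}U
+32e^{2\theta_i}\frac{\theta_i^4}{L^2}Q
+\bigl(2\theta_i^2+4e^{2\theta_i}\theta_i^4\bigr)\frac{\sigma_i^2}{L^2},
\end{align*}
together with $A_i:=\theta_i/(2LR^2)$ and
$\mu_i:=U^\sharp-T_{A_i}(U^\sharp)-\rho_i$. With sums over $i\in\cS_t$, the
certificate is
\begin{align*}
\Jid(w,\theta)&:=U^\sharp-\sum_iw_i\mu_i+\frac L2\sum_iw_i^2\kappa_i\\
&\phantom{:}=\sum_iw_i\bigl(T_{A_i}(U^\sharp)+\rho_i\bigr)
+\frac L2\sum_iw_i^2\kappa_i .
\end{align*}
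Its executable version $\Jex$ has $\widehat v_{i,t}^2$ in place of $v_i^2$. We
also define
\[
\cK(w,\theta):=\sum_iw_i\Bigl(T_{A_i}(U^\sharp)+\frac38\rho_i\Bigr)
+\frac1L\sum_iw_i^2\theta_i^2\sigma_i^2 .
\]

\begin{theorem}[One-round certificate]
\label{th:main}
Let $(U,Q)$ be an $\cA$-upper state at round $t$. If $\cS_t$ and the feasible
pair $(w,\theta)$ used in that round are $\cA$-measurable, then almost surely
\[
\EE[f_{t+1}\mid\cA]\le\cK(w,\theta)\le\Jid(w,\theta)\le\Jex(w,\theta).
\]
\end{theorem}

The case $\cA=\cF_t$ contains \citep[Theorem~3.1]{hew2026}, since further
conditioning on a predictable pair has no effect. The case of trivial $\cA$
contains its total-expectation counterpart \citep[Theorem~C.9]{hew2026}. The
control law \citep[Theorem~3.2]{hew2026} is a direct consequence.

\begin{corollary}[Exact control law]
\label{cor:control}
Take $\cA=\cF_t$. The function $\Jid$ has a predictable feasible minimizer. If
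the server uses it, then
\[
\EE[f_{t+1}\mid\cF_t]\le\min\Jid\le\min\Jex .
\]
In particular, for every feasible benchmark $(w',\theta')$, the left side is at
most $\Jid(w',\theta')-\Gamma$, where $\Gamma:=\Jid(w',\theta')-\min\Jid\ge0$.
For fixed amplitudes with all $\kappa_i>0$, the function $\Jid$ is a strictly
convex quadratic in $w$, with minimizer
\begin{equation}
w_i^\star=\frac{(\mu_i-\lambda)_+}{L\kappa_i},
\qquad\text{where $\lambda$ solves }\sum_iw_i^\star=1 .
\label{eq:kkt}
\end{equation}
\end{corollary}

The condition $\kappa_i>0$ fails only if $U=Q=v_i=0$, in which case
\eqref{eq:kkt} is undefined.

\begin{algorithm}[ht]
\caption{Round $t$ of HEW-Local SGD \citep{hew2026}, initialized with
$c_0=\frac1n\sum_{i=1}^nc_{i,0}$}
\label{alg:hew}
\begin{algorithmic}[1]
\Require $x_t$, $c_t$, $(c_{i,t})_{i=1}^n$, active set $\cS_t$, feasible pair
$(w,\theta)$
\ForAll{$i\in\cS_t$}
  \State $y_{i,t}^{(0)}\gets x_t$
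  \State $y_{i,t}^{(\ell+1)}\gets y_{i,t}^{(\ell)}
  -\frac{\theta_i}{LH_i}(g_{i,t,\ell}-c_{i,t}+c_t)$ for $\ell=0,\dots,H_i-1$
  \State $c_{i,t+1}\gets c_{i,t}-c_t+\frac{L}{\theta_i}(x_t-y_{i,t}^{(H_i)})$
\EndFor
\State $c_{i,t+1}\gets c_{i,t}$ for $i\notin\cS_t$
\State $x_{t+1}\gets\sum_{i\in\cS_t}w_iy_{i,t}^{(H_i)}$
\State $c_{t+1}\gets c_t+\frac1n\sum_{i=1}^n(c_{i,t+1}-c_{i,t})$
\end{algorithmic}
\end{algorithm}

\paragraph{Comparison with the original proof.}
Both proofs start from the elementary facts in Appendix~\ref{app:basic}. The
original then passes through eight statements: a Gronwall lemma, a radius bound,
an endpoint decomposition, a remainder bound, a variance bound, an aggregation
inequality, and two nodewise certificates
\citep[A.9, B.26--B.29, B.31--B.33]{hew2026}. Most of this chain is repeated for
total expectations. Lemma~\ref{lem:path} and the computation after it replace
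both chains. The original argument also uses
$-\theta+\theta^2/2+\theta/4\le-\theta/2$ \citep[Proposition~B.32]{hew2026},
which requires $\theta\le1/2$. Identity \eqref{eq:square} covers the whole
stated range without a case distinction.

\paragraph{The exponential factor.}
Some geometric-growth estimate is unavoidable. Take $n=1$, $F(x)=x^2/2$, $L=1$,
exact gradients, and $c_{1,0}=x_0$, so that $(f_0,0)$ is an upper state. With
$\theta=4H_1$ in round $0$ and $R=3^{H_1}|x_0|$, each local step multiplies the
iterate by $-3$. Hence $f_1=3^{\theta/2}f_0$, and coefficients polynomial in
$\theta$ cannot work for all horizons.

\paragraph{Weights that need no upper state.}
For a common amplitude $\theta_i\equiv\vartheta$, the bound $\cK$ depends on $w$
only through $\sum_i\sigma_i^2(w_i^2+3\vartheta e^{2\vartheta}w_i)$. If all
$\sigma_i>0$, the argument for \eqref{eq:kkt} gives the minimizer
$w_i=(\lambda/\sigma_i^2-\frac32\vartheta e^{2\vartheta})_+$, with $\lambda$
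fixed by normalization. These thresholded inverse-variance weights do not
involve $U$, $Q$, or $R$. Since $\cK\le\Jid$, their guarantee is at least as
good as the value of $\Jid$ at \eqref{eq:kkt}.

\section{Full-Participation Guarantees}

Let $\cS_t=[n]$ for all $t$, and put $\sigma:=\max_i\sigma_i$. Start from a
deterministic upper state $(u_0,\chi_0)$ with $u_0\le\bar f$. In round $t$, let
the server use a deterministic minimizer of $\Jid$, formed with
$(U,Q)=(u_t,\chi_t)$, and set
\[
u_{t+1}:=\min\{\bar f,\min\Jid\},\qquad
\chi_{t+1}:=6\sigma^2+144L\bar\theta^2u_t+288\bar\theta^2\chi_t .
\]

\begin{theorem}[Propagation of the upper state]
\label{th:global}
If $\bar\theta\le1/3$, then $(u_t,\chi_t)$ is a deterministic upper state at
every round $t$. The same holds with $\Jex$ in place of $\Jid$ when the proxies
are deterministic.
\end{theorem}

\begin{corollary}[Convex rate for unequal horizons]
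\label{cor:rate}
Suppose $288\bar\theta^2<1$, and fix any deterministic feasible comparator
$(w,\theta)$. Define
\begin{gather*}
\bar\chi:=\max\Bigl\{\chi_0,
\frac{6\sigma^2+144L\bar\theta^2\bar f}{1-288\bar\theta^2}\Bigr\},\\
a:=\sum_i\frac{w_i\theta_i}{2LR^2(1+\theta_i/4)},\qquad
\beta:=\sum_i\bigl(96w_i\theta_i^2+32w_i^2\theta_i^4\bigr),\\
\delta:=\frac1L\sum_i\Bigl[\bigl(256w_i\theta_i+64w_i^2\theta_i^4\bigr)\bar\chi
+\bigl(32w_i+16w_i^2\bigr)\theta_i^2\sigma_i^2\Bigr],
\end{gather*}
and let $m$ be the positive root of $am^2=\beta m+\delta$. Then, for all
$t\ge0$,
\[
u_{t+1}\le u_t-au_t^2+\beta u_t+\delta,\qquad
\EE f_t\le u_t\le m+T_{at}\bigl((u_0-m)_+\bigr).
\]
\end{corollary}

Theorem~\ref{th:global} gives the conclusion of \citep[Theorem~B.12]{hew2026},
whose proof there uses $48\bar\theta^2\le1$. Corollary~\ref{cor:rate} gives the
rate of \citep[Theorem~B.14]{hew2026}, without the side condition
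$2am\le1+\beta$.

\section{Conclusion}

The one-round certificate of HEW-Local SGD follows from the smoothness
inequality, a completed square, and a bound on path length. The argument holds
at every amplitude. It also shows that the state-dependent part of the quadratic
weight penalty can be dropped, and the same path bound controls the error of the
control variates across rounds.

\appendix

\section{Notation and elementary bounds}
\label{app:basic}

Work in the setting of Theorem~\ref{th:main}, and write
$\rms{Z}:=\EE[\norm{Z}^2\mid\cA]^{1/2}$. This quantity satisfies the triangle
inequality, and $\cA$-measurable scalars such as $w_i$ and $\theta_i$ factor out
of it. Put $G:=\nabla F(x_t)$ and $\varphi:=\EE[f_t\mid\cA]$. Split each local
step into a direction and a noise,
\[
p_{i,\ell}:=\nabla F_i(y_{i,t}^{(\ell)})-c_{i,t}+c_t,\qquad
\varepsilon_{i,\ell}:=g_{i,t,\ell}-\nabla F_i(y_{i,t}^{(\ell)}),
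\]
and let $\bar p_i$ and $\bar\varepsilon_i$ be their averages over
$0\le\ell<H_i$.

\paragraph{Gap and gradient.}
Convexity gives $f_t\le\ip{G}{x_t-x_\star}\le R\norm{G}$. The smoothness
inequality $F(y)\le F(x)+\ip{\nabla F(x)}{y-x}+\frac L2\norm{y-x}^2$ gives
$f_t\le\bar f$ at $(x,y)=(x_\star,x_t)$, and $\norm{G}^2\le2Lf_t$ at
$(x,y)=(x_t,x_t-G/L)$. Hence
\begin{equation}
\varphi\le U^\sharp,\qquad \varphi^2/R^2\le\rms{G}^2\le2LU .
\label{eq:gap}
\end{equation}

\paragraph{Initial direction.}
The last line of Algorithm~\ref{alg:hew} preserves
$c_t=\frac1n\sum_{j=1}^nc_{j,t}$. So
$p_{i,0}-G=\frac1n\sum_{j=1}^ne_{j,t}-e_{i,t}$, and
\begin{equation}
\rms{p_{i,0}-G}\le2\sqrt Q,\qquad \rms{p_{i,0}}^2\le4LU+8Q .
\label{eq:start}
\end{equation}

\paragraph{Noise.}
Given $\cF_t$, the vectors $\varepsilon_{i,\ell}$ are centered and pairwise
orthogonal, because they are martingale differences within a node and
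independent across nodes. Therefore, for $0\le\ell\le H_i$ and
$\xi:=\sum_iw_i\theta_i\bar\varepsilon_i$,
\begin{equation}
\Bigl\lVert\frac1{H_i}\sum_{s<\ell}\varepsilon_{i,s}\Bigr\rVert_{\cA}\le\sigma_i,
\qquad \EE[\ip{G}{\xi}\mid\cA]=0,\qquad
\rms{\xi}^2\le\sum_iw_i^2\theta_i^2\sigma_i^2 .
\label{eq:noise}
\end{equation}

\section{Arbitrary-active-set proofs}

The path length of an active node, scaled by $L$ and with an allowance for
noise, is
\[
D_i:=\theta_i\sigma_i+\frac{\theta_i}{H_i}\sum_{s<H_i}\rms{p_{i,s}} .
\]

\begin{lemma}[Path length]
\label{lem:path}
Each of $\rms{\theta_i\bar p_i}$, $\rms{\bar p_i-p_{i,0}}$, and
$L\rms{y_{i,t}^{(H_i)}-x_t}$ is at most $D_i$, and
\[
D_i^2\le2\theta_i^2e^{2\theta_i}\bigl(4LU+8Q+\sigma_i^2\bigr).
\]
\end{lemma}

\begin{proof}
Drop the indices $i,t$, and let
$d_\ell:=\theta\sigma+\frac\theta H\sum_{s<\ell}\rms{p_s}$, which increases to
$d_H=D$. Since $L(y^{(\ell)}-x)=-\frac\theta H\sum_{s<\ell}(p_s+\varepsilon_s)$,
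smoothness and \eqref{eq:noise} give
\[
\rms{p_\ell-p_0}\le L\rms{y^{(\ell)}-x}\le d_\ell\qquad(0\le\ell\le H).
\]
The first three bounds follow from this and the triangle inequality. Moreover
$d_{\ell+1}-d_\ell=\frac\theta H\rms{p_\ell}\le\frac\theta H(\rms{p_0}+d_\ell)$,
so $\rms{p_0}+d_\ell$ grows by a factor of at most $1+\theta/H$ per step. Using
$e^\theta-1\le\theta e^\theta$, we get
\[
D\le e^\theta\bigl(\rms{p_0}+\theta\sigma\bigr)-\rms{p_0}
\le\theta e^\theta\bigl(\rms{p_0}+\sigma\bigr).
\]
Square this and apply \eqref{eq:start}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The server step is $x_{t+1}-x_t=-\frac1L(\sum_iw_i\theta_i\bar p_i+\xi)$. By
convexity of the squared norm,
$\frac L2\norm{x_{t+1}-x_t}^2\le
\frac1L\sum_iw_i\theta_i^2\norm{\bar p_i}^2+\frac1L\norm{\xi}^2$.
The smoothness inequality and \eqref{eq:noise} therefore give
\[
\EE[f_{t+1}\mid\cA]\le
\sum_iw_i\Bigl(\varphi+\frac{\theta_i}{2L}
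\EE\bigl[2\theta_i\norm{\bar p_i}^2-2\ip{G}{\bar p_i}\bigm|\cA\bigr]\Bigr)
+\frac1L\sum_iw_i^2\theta_i^2\sigma_i^2 .
\]
By \eqref{eq:square}, the inner expectation is at most
$-\rms{G}^2+\rms{\bar p_i-G}^2+\rms{\theta_i\bar p_i}^2$. For the descent term,
\eqref{eq:gap} and the monotonicity of $T_{A_i}$ give
\[
\varphi-\frac{\theta_i}{2L}\rms{G}^2\le\varphi(1-A_i\varphi)
\le\frac{\varphi}{1+A_i\varphi}\le T_{A_i}(U^\sharp).
\]
By \eqref{eq:start} and Lemma~\ref{lem:path}, the two error terms sum to at most
$(2\sqrt Q+D_i)^2+D_i^2\le8Q+3D_i^2$, and
\[
\frac{\theta_i}{2L}\bigl(8Q+3D_i^2\bigr)
\le\frac{4\theta_i}{L}Q
+\frac{3\theta_i^3e^{2\theta_i}}{L}\bigl(4LU+8Q+\sigma_i^2\bigr)
\le\frac38\rho_i .
\]
Thus $\EE[f_{t+1}\mid\cA]\le\cK$. Finally, $\cK\le\Jid$ because $\rho_i\ge0$ and
$\kappa_i\ge2\theta_i^2\sigma_i^2/L^2$, and $\Jid\le\Jex$ because $\rho_i$ and
$\kappa_i$ increase with $v_i^2$.
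\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:control}]
A function that is measurable in the sample point and continuous on a fixed
nonempty compact subset of a Euclidean space has a measurable minimizer
\citep[Theorem~18.19]{aliprantis2006}. Applying this on each event
$\{\cS_t=S\}$ gives a predictable minimizer of $\Jid$. The inequalities follow
from Theorem~\ref{th:main}.

The sum $\sum_i(\mu_i-\lambda)_+/(L\kappa_i)$ decreases continuously from
$+\infty$ to $0$ as $\lambda$ grows, so it equals $1$ for some $\lambda$. For
this $\lambda$, each $w_i^\star$ is the unique minimizer of the strictly convex
function $\frac L2\kappa_iw_i^2-(\mu_i-\lambda)w_i$ on $[0,\infty)$. On the
simplex these functions add up to $\Jid-U^\sharp+\lambda$, which proves
\eqref{eq:kkt}.
\end{proof}

\section{Full-participation proofs}

Here $\cA$ is trivial and $\bar\theta\le1/3$, so $e^{2\theta_i}\le2$ for every
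feasible amplitude.

\begin{proof}[Proof of Theorem~\ref{th:global}]
Suppose that $(u_t,\chi_t)$ is an upper state. For either certificate,
Theorem~\ref{th:main} and $f_{t+1}\le\bar f$ give $\EE f_{t+1}\le u_{t+1}$. The
control update reads $c_{i,t+1}=c_{i,t}-c_t+\bar p_i+\bar\varepsilon_i$, so
\[
e_{i,t+1}=\bar\varepsilon_i+(\bar p_i-p_{i,0})
+\bigl(\nabla F_i(x_t)-\nabla F_i(x_{t+1})\bigr).
\]
Let $D:=\max_jD_j$. Since $x_{t+1}$ is a convex combination of the endpoints,
Lemma~\ref{lem:path} gives $L\rms{x_{t+1}-x_t}\le D$. The three terms thus have
norms at most $\sigma$, $D$, and $D$, and
\[
\EE\norm{e_{i,t+1}}^2\le2\sigma^2+8D^2
\le2\sigma^2+32\bar\theta^2\bigl(4Lu_t+8\chi_t+\sigma^2\bigr)\le\chi_{t+1}.
\]
The claim follows by induction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
This scalar step follows \citep{hew2026}. Since $u_t\le\bar f$, induction gives
$\chi_t\le\bar\chi$. At the comparator we have
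$A_iu_t\le A_i\bar f=\theta_i/4$, and so
\begin{gather*}
T_{A_i}(u_t)\le u_t-\frac{A_iu_t^2}{1+\theta_i/4},\qquad
\rho_i\le64\theta_i^2u_t+\frac{144\theta_i\chi_t+16\theta_i^2\sigma_i^2}{L},\\
\frac L2\kappa_i\le16\theta_i^4u_t
+\frac{32\theta_i^4\chi_t+5\theta_i^2\sigma_i^2}{L}.
\end{gather*}
Hence $u_{t+1}\le\Jid(w,\theta)\le h(u_t)$, where
$h(u):=u-au^2+\beta u+\delta$.

If $m\ge\bar f$, the rate follows from $u_t\le\bar f$, so assume $m<\bar f$. We
have $h(m)=m$, and $h$ increases on $[0,\bar f]$ because
$2a\bar f\le\bar\theta/2<1$. Thus $u_t\le m$ implies $u_{t+1}\le m$. For
$z\ge0$, the bound $am\ge\beta$ gives
\[
h(m+z)-m=z-az^2-(2am-\beta)z\le z-az^2\le T_a(z).
\]
So $z_t:=(u_t-m)_+$ satisfies $z_{t+1}\le T_a(z_t)$. Since $T_a$ is increasing
and $T_a\circ T_b=T_{a+b}$, we obtain $z_t\le T_{at}(z_0)$.
\end{proof}

\end{document}
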